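# Saturating Neighbor Communication: A Stronger Weisfeiler-Leman Test in Triangle Detection Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The NC-1-WL test of Liu, Yu and Ji lies strictly between 1-WL and 3-WL, as does its stronger successor EB-1WL. Both visit every triangle in every round, which can take $\Theta(m^{3/2})$ time on a graph with $m$ edges. We improve their expressiveness and their worst-case cost together. One iteration of our test, SC-1-WL, is strictly more powerful than NC-1-WL run to convergence. For every $L\ge1$, $L$ iterations are strictly more powerful than $L$ rounds of EB-1WL and strictly less powerful than 3-WL. A randomized algorithm performs an iteration in time $\tilde O(n+\min\{\alpha m,m^{2\omega/(\omega+1)}\})$, where $\alpha$ is the arboricity and $\omega$ is any constant above the matrix multiplication exponent. In particular, all rounds of NC-1-WL together fit within the Alon-Yuster-Zwick bound for detecting one triangle, up to logarithmic factors. Conversely, triangle detection reduces to both NC-1-WL and SC-1-WL in linear time. We also give a neural network with scalar representations that matches the new test.

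## 1 Introduction

The 1-WL test limits which graphs a message passing graph neural network (GNN) can tell apart (Xu et al., 2019; Morris et al., 2019). Liu et al. (2024) passed this limit by showing each node the edges among its neighbors. Their main results place the resulting test, NC-1-WL, strictly between 1-WL and 3-WL and realize it by a network. Barceló et al. (2025) obtained a strictly stronger test, EB-1WL, by coloring edges, at cost $O(\alpha m)$ per round.

Two factors govern the cost of these tests. A graph can have $\Theta(m^{3/2})$ triangles, and convergence can take a linear number of rounds. Known tools address each factor separately. Fast matrix multiplication evaluates one round without listing triangles, but it must be repeated in each round. The smaller-half technique removes the dependence on the number of rounds, but it works on the list of triangles. Our goal is **a stronger test that pays for neither the triangles nor the node rounds**.

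We introduce SC-1-WL, where SC stands for *saturated communication*. The table compares it with the earlier tests, omitting logarithmic factors and additive terms in $n$.

| Test | Expressiveness | Time | Worst case |
|---|---|---|---|
| NC-1-WL, to convergence | above 1-WL | $\alpha m$ (Section 5) | $m^{1.5}$ |
| EB-1WL, $L$ rounds | above NC-1-WL at convergence | $\alpha m$ per round | $m^{1.5}$ per round |
| **SC-1-WL, one iteration** | above converged NC-1-WL | $\min\{\alpha m,m^{2\omega/(\omega+1)}\}$ | $m^{1.385}$ |
| **SC-1-WL, $L$ iterations** | also above $L$ rounds of EB-1WL | the same, per iteration | $m^{1.385}$ per iteration |

The main technical contribution is a data structure for weighted triangle sums under online changes of node weights. It postpones updates separately for each node and applies a batch only to the nodes that have many neighbors in it. The sizes of the resulting matrix products add up to about that of a single static computation.

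## 2 Preliminaries

A graph $\mathcal G=(V,E,\boldsymbol X)$ is simple and undirected, with $n$ nodes, $m$ edges and node features $\boldsymbol x_v$. We write $\mathcal N_v$ for the neighborhood of $v$ and $d_v$ for its degree. The arboricity $\alpha$ is the least number of forests covering $E$. Multisets are written $\{\!\{\cdot\}\!\}$, and $\mathrm{Hash}$ is injective.

A test *distinguishes* two graphs if their color histograms differ. It is *strictly more powerful* than another test if it distinguishes every pair that the other does, and at least one more.

**NC-1-WL.** Starting from the features, a round performs

$$c_v\leftarrow\mathrm{Hash}\Big(c_v,\ \{\!\{c_u\mid u\in\mathcal N_v\}\!\},\ \{\!\{\{\!\{c_u,c_w\}\!\}\mid u,w\in\mathcal N_v,\ \{u,w\}\in E\}\!\}\Big).\tag{1}$$

**EB-1WL.** This test compares the numbers of nodes and colors ordered edges. Starting from $b_{uv}=\mathrm{Hash}(\boldsymbol x_u,\boldsymbol x_v)$, a round performs

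$$b_{uv}\leftarrow\mathrm{Hash}\Big(b_{uv},\{\!\{b_{uw}\mid w\in\mathcal N_u\}\!\},\{\!\{b_{vw}\mid w\in\mathcal N_v\}\!\},\{\!\{(b_{uw},b_{vw})\mid w\in\mathcal N_u\cap\mathcal N_v\}\!\}\Big).\tag{2}$$

**3-WL.** We use the equivalent folklore 2-dimensional test (Cai et al., 1992; Grohe & Otto, 2015). Its stable color $\chi(u,v)$ determines the features of $u$ and $v$, their distance, the colors $\chi(u,u)$, $\chi(v,v)$ and $\chi(v,u)$, and the multiset

$$\{\!\{(\chi(u,w),\chi(w,v))\mid w\in V\}\!\}.\tag{3}$$

**Cost model.** Algorithms run on a RAM with $O(\log n)$-bit words, and a feature occupies one word. The notation $\tilde O$ hides powers of $\log n$. *With high probability* means with probability at least $1-n^{-C}$, for any prescribed constant $C$.

Fix $\omega<3$ strictly above the matrix multiplication exponent, which is the same over $\mathbb Q$ and $\mathbb C$. A recursive algorithm with rational coefficients then multiplies $k\times k$ matrices with $O(k^\omega)$ operations and $O(k^2)$ memory. It works over $\mathbb R$, and over $\mathbb F_p$ for all large primes $p$. Put

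$$\tau=n+\min\{\alpha m,\ m^{2\omega/(\omega+1)}\}.$$

The terms in the minimum are the triangle detection bounds of Chiba & Nishizeki (1985) and Alon et al. (1997). Any $\omega>9/4$ is admissible (OpenAI, 2026), so $\tau=O(n+m^{1.385})$. The earlier value $\omega=2.372$ (Alman et al., 2025) gives the exponent $1.407$. Our proofs hold for every admissible $\omega$.

We use two standard facts.

**Fact 1** (Chiba & Nishizeki, 1985). $\sum_{\{u,v\}\in E}\min(d_u,d_v)\le2\alpha m$.

**Fact 2** (Schwartz, 1980). A nonzero polynomial of total degree $k$ over $\mathbb F_p$ vanishes at a uniformly random point with probability at most $k/p$.

## 3 The SC-1-WL Algorithm

We first let some non-adjacent nodes communicate. Fix an integer constant $q\ge2$.

**Definition 1** (Virtual edges). Let $\hat d_w$ be the least power of two that is at least $\max(d_w,1)$, and let

$$\rho(u,v)=\sum_{w\in\mathcal N_u\cap\mathcal N_v}1/\hat d_w.$$

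Distinct non-adjacent nodes $u,v$ form a *virtual edge* if $\rho(u,v)\ge1/q$ and $\min(d_u,d_v)\le2qm/n$. Adding all virtual edges gives the graph $\mathcal G^+$, with edge set $E^+$ and neighborhoods $\mathcal N_v^+$.

The test keeps a color $c_v$ on each node and a color $e_{uv}$ on each ordered edge of $\mathcal G^+$. A *node step* is

$$c_v\leftarrow\mathrm{Hash}\Big(c_v,\{\!\{(e_{vu},c_u)\mid u\in\mathcal N_v^+\}\!\},\{\!\{(e_{vu},c_u,e_{uw},c_w,e_{wv})\mid u\in\mathcal N_v^+,\ w\in\mathcal N_u^+\cap\mathcal N_v^+\}\!\}\Big),\tag{4}$$

and an *edge step* is

$$e_{uv}\leftarrow\mathrm{Hash}\Big(e_{uv},c_u,c_v,\{\!\{(e_{uw},e_{vw})\mid w\in\mathcal N_u^+\cap\mathcal N_v^+\}\!\}\Big).\tag{5}$$

> **Algorithm 1: SC-1-WL with $L$ iterations**
>
> **Input:** graphs $\mathcal G$ and $\mathcal H$.
>
> 1. Form the disjoint union of $\mathcal G^+$ and $\mathcal H^+$.
> 2. Set $c_v=\mathrm{Hash}(\boldsymbol x_v)$. Let $e_{uv}$ encode $\boldsymbol x_u$, $\boldsymbol x_v$ and whether the edge is virtual.
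> 3. Repeat $L$ times:
>    - *Saturation:* apply node steps until one leaves the node partition unchanged.
>    - Apply one edge step.
> 4. Distinguish the graphs if their node or edge color histograms differ.

The first two theorems locate the test. All proofs are in Appendix A.

**Theorem 1.** *One iteration of SC-1-WL is strictly more powerful than NC-1-WL run to convergence. For every $L\ge1$, $L$ iterations are strictly more powerful than $L$ rounds of EB-1WL. The latter comparison also holds when both tests run to convergence.*

**Theorem 2.** *With any number of iterations, SC-1-WL is strictly less powerful than 3-WL.*

One saturation can contain a linear number of node steps, each depending on the previous one. Our main theorem bounds their total cost. Here $n$, $m$ and $\alpha$ refer to the disjoint union of the inputs.

**Theorem 3.** *There are randomized algorithms, correct with high probability, that compute*

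1. *the partitions after $L$ iterations of SC-1-WL, in time $\tilde O(L\tau)$;*
2. *the stable partition of NC-1-WL, together with a list of $O(n\log n)$ recolorings that describes every intermediate round, in time $\tilde O(\tau)$.*

*Both can run in $\tilde O(n+m)$ memory if the exponent $2\omega/(\omega+1)$ in $\tau$ is replaced by $(\omega+9)/8$, which is still below $3/2$.*

The proof rests on the following lemma. A matrix in $\mathbb F^{V\times V}$ is *supported on edges* if its $(u,v)$ entry is zero whenever $\{u,v\}\notin E$. The field $\mathbb F$ is $\mathbb F_p$ or $\mathbb R$, and a field operation has unit cost.

**Lemma 4.** *Let $Q,R$ be supported on edges, and let $z\in\mathbb F^V$ be initially zero. Consider the operations*

- *$\mathrm{Add}(w,\delta)$, which adds $\delta$ to $z_w$;*
- *$\mathrm{Row}(u)$, which returns $B_{uv}=\sum_wQ_{uw}z_wR_{wv}$ for all $v\in\mathcal N_u$.*

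*Any online sequence in which each node is the argument of $O(\log n)$ operations can be processed deterministically in total time $\tilde O(\tau)$. The memory trade-off of Theorem 3 also holds here.*

The virtual edges fit within the same budget.

**Lemma 5.** *The graph $\mathcal G^+$ has at most $(q+1)m$ edges and arboricity $O(\alpha)$. With high probability, it can be constructed within the bounds of Lemma 4.*

Finally, any faster algorithm for SC-1-WL or NC-1-WL would detect triangles equally fast.

**Theorem 6.** *From a graph $\mathcal G$ one can construct, in time $O(n+m)$, two graphs with $O(n+m)$ nodes, $2m$ edges each and arboricity at most $\alpha$, such that NC-1-WL distinguishes them if and only if $\mathcal G$ has a triangle. The same holds for SC-1-WL with any $L\ge1$.*

## 4 The SC-GNN Framework

The network of Liu et al. (2024) applies an MLP to the endpoints of each edge among neighbors. We choose messages that factor over the parts of a triangle, so that their sum can be computed by matrix multiplication.

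SC-GNN keeps one real number $h_v$ per node and one real number $g_{uv}$ per ordered edge of $\mathcal G^+$. They start as injective encodings of the initial colors. A node layer and an edge layer are, respectively,

$$h_v\leftarrow\lambda_1h_v+\lambda_2\sum_{u\in\mathcal N_v^+}\exp\langle\theta,(g_{vu},h_u)\rangle+\lambda_3\sum_{\substack{u\in\mathcal N_v^+\\w\in\mathcal N_u^+\cap\mathcal N_v^+}}\exp\langle\theta',(g_{vu},h_u,g_{uw},h_w,g_{wv})\rangle,\tag{6}$$

$$g_{uv}\leftarrow\lambda_1g_{uv}+\lambda_2h_u+\lambda_3h_v+\lambda_4\sum_{w\in\mathcal N_u^+\cap\mathcal N_v^+}\exp\langle\theta,(g_{uw},g_{vw})\rangle.\tag{7}$$

The readout is the pair $\big(\sum_v\exp(\theta h_v),\sum_{(u,v)}\exp(\theta'g_{uv})\big)$. Each layer, and the readout, has its own parameters.

**Theorem 7.** *Let the feature space be countable, and fix a finite sequence of node and edge layers. For Lebesgue-almost all parameters, the following holds for all pairs of finite graphs: their readouts differ if and only if the corresponding sequence of steps (4) and (5) distinguishes them. Given $\mathcal G^+$, each layer takes $\tilde O(\tau)$ arithmetic operations and evaluations of $\exp$.*

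In particular, $L$ blocks, each consisting of $n$ node layers and one edge layer, match $L$ iterations of SC-1-WL on pairs with at most $n$ nodes in total.

**Complexity.** Theorem 7 assumes exact real arithmetic and bounds the cost of one layer. The amortization over a whole saturation in Theorem 3 applies to the discrete test.

## 5 Related Work

The closest works are Liu et al. (2024) and Barceló et al. (2025). Our node and edge steps are adapted from their update rules. Paolino et al. (2024) extend neighbor communication to longer paths, which they enumerate. Zhou et al. (2023) refine the colors of all pairs within a fixed distance, of which there can be quadratically many even in a tree. Definition 1 keeps only $O(m)$ pairs, selected by a rounded form of the resource allocation index of Zhou et al. (2009).

The best published route to the stable NC-1-WL partition that we know is to list the triangles and refine the incidence graph of nodes, edges and triangles (Böker, 2019; Berkholz et al., 2017; see also Scheidt & Schweikardt, 2024). This takes $\tilde O(n+\alpha m)$ time. Theorem 3 improves that bound polynomially once $\alpha$ is polynomially larger than $m^{(\omega-1)/(\omega+1)}$, and matches it otherwise.

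Several of our tools are borrowed. The smaller-half rule is due to Hopcroft (1971), and the split by degree to Alon et al. (1997). Evaluating a WL round by a random matrix product appears in Schweitzer (2009). Postponed updates are combined with fast matrix multiplication by Sankowski (2004) and Chan (2006), and batching by powers of two goes back to Bentley & Saxe (1980). The new element in Lemma 4 is the choice of the rows to update, which bounds two dimensions of each product by the total degree of the batch. Theorem 7 uses the analytic genericity argument of Amir et al. (2023) and Bravo et al. (2024).

## 6 Conclusions

SC-1-WL is strictly more powerful than NC-1-WL and EB-1WL. One iteration subsumes the entire NC-1-WL refinement and runs within the classical bounds for triangle detection in terms of $m$ and $\alpha$.

The results are asymptotic, and we report no experiments. Theorem 6 is a reduction, not an unconditional lower bound. Edge steps are paid for individually, so we do not obtain an $O(m^{3/2-\varepsilon})$ bound for running EB-1WL to convergence. On very dense graphs, our bound also remains above the $O(n^\omega)$ time that suffices for triangle detection.

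## A Proofs of Theorems and Lemmas

When we say that one color *determines* another, the determining function is the same in both input graphs.

### A.1 Proof of Theorem 1

**(1) Comparison with NC-1-WL.** We claim that after $\ell$ node steps with the initial edge colors, $c_v$ determines the NC-1-WL color of $v$ after $\ell$ rounds. This holds for $\ell=0$.

For the induction step, discard from (4) all tuples that contain a virtual edge, and then forget the edge colors. What remains lists the colors of the original neighbors and of the endpoints of each edge among them, once in each order. By the induction hypothesis, it determines the argument of (1).

After saturation, further node steps would not change the partition. The saturated color therefore determines the NC-1-WL color of every round.

**(2) Comparison with EB-1WL.** We claim that after $\ell$ iterations, the color $e_{uv}$ of an original edge determines $b_{uv}$ after $\ell$ rounds. This holds for $\ell=0$.

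The next saturation performs at least one node step. Afterwards $c_u$ determines $\{\!\{e_{uw}\mid w\in\mathcal N_u\}\!\}$, and likewise for $c_v$. These give the first two multisets in (2). The third is obtained from the multiset in (5) by discarding pairs that contain a virtual edge. This proves the claim. The node histogram also determines the number of nodes.

**(3) Strictness.** Take $C_8$ and two disjoint copies of $C_4$, with constant features. Both graphs have eight nodes and are 2-regular and triangle-free. Hence (1) and (2) never produce more than one color.

In both graphs the virtual edges are exactly the pairs at distance two. The first graph has eight such pairs and the second has four, so SC-1-WL distinguishes them. ∎

### A.2 Proof of Theorem 2

**(1) Inclusion.** Suppose that the two graphs have equal histograms of $\chi$. They then have the same $n$ and $m$. By (3), $\chi(v,v)$ determines $\{\!\{\chi(v,u)\mid u\in V\}\!\}$ and hence $d_v$. Applying (3) again, $\chi(u,v)$ determines $\rho(u,v)$. It therefore determines whether $\{u,v\}$ is a virtual edge.

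We show by induction on the steps that $\chi(v,v)$ determines $c_v$ and that $\chi(u,v)$ determines $e_{uv}$. This holds initially.

The pair $(\chi(u,w),\chi(w,v))$ determines whether $w\in\mathcal N_u^+\cap\mathcal N_v^+$. If so, it also determines $c_w$ and the colors of the edges joining $w$ to $u$ and $v$, in both directions. Thus (3) determines the multiset in (5).

For the same reason, $\chi(v,u)$ determines the tuples in (4) contributed by a fixed $u$. Since $\chi(v,v)$ determines the multiset of the colors $\chi(v,u)$, it determines the whole argument of (4). This completes the induction, so the SC-1-WL histograms agree.

**(2) Strictness.** Take $C_{14}$ and two disjoint copies of $C_7$, with constant features. Only the first is connected, so 3-WL distinguishes them.

Identify each cycle with $\mathbb Z_k$. The ordered edges of its augmentation are the steps $\pm1,\pm2$. Since $k\ge7$, three such steps sum to zero in $\mathbb Z_k$ exactly when they do so in $\mathbb Z$. By induction, all nodes of both graphs share one color, and the color of an ordered edge depends only on its step. Each step occurs 14 times in each graph, so SC-1-WL does not distinguish them. ∎

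### A.3 Proof of Lemma 4

We store sparse matrices and sets in search trees, so that a lookup takes $O(\log n)$ time. Initialization takes $\tilde O(n+m)$ time.

One method stores $z$ explicitly and computes each requested $B_{uv}$ by scanning the smaller of $\mathcal N_u$ and $\mathcal N_v$. By Fact 1, this costs $\tilde O(n+\alpha m)$ in total. The sum in Fact 1 can be computed in advance, so we can choose the better of this method and the one below.

Fix $\Delta\ge1$. Call a node *heavy* if its degree exceeds $\Delta$, and *light* otherwise. The number of heavy nodes is $N\le2m/\Delta$. The degrees of the arguments of all operations sum to $M=O(m\log n)$.

**Invariant.** Number the Add operations with a heavy argument as $(w_1,\delta_1),(w_2,\delta_2),\dots$. We keep a value $T_{uv}$ for each ordered pair of adjacent heavy nodes, and a set $\Lambda_u$ of pending indices for each heavy node. They satisfy

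$$B_{uv}=T_{uv}+\sum_{i\in\Lambda_u}Q_{uw_i}\delta_iR_{w_iv}.\tag{8}$$

Initially all values are zero and all sets are empty.

**Light additions.** For $\mathrm{Add}(w,\delta)$ with $w$ light, update $z_w$. Then add $Q_{uw}\delta R_{wv}$ to $T_{uv}$ for all adjacent heavy $u,v\in\mathcal N_w$. This preserves (8) and costs $\tilde O(1+d_w\Delta)$.

**Heavy additions.** For the $t$-th heavy addition, update $z_{w_t}$ and insert $t$ into $\Lambda_u$ for every heavy neighbor $u$ of $w_t$. This preserves (8), since $Q_{uw_t}=0$ for all other heavy $u$.

Let $2^j$ be the largest power of two dividing $t$, and put

$$I_t=\{t-2^j+1,\dots,t\},\qquad U_t=\{u\text{ heavy}:|\Lambda_u\cap I_t|>\Delta\}.$$

Define two matrices, indexed by $u\in U_t$, $i\in I_t$ and heavy $v$:

$$F_{ui}=\begin{cases}Q_{uw_i}\delta_i&i\in\Lambda_u,\\0&\text{otherwise},\end{cases}\qquad F'_{iv}=R_{w_iv}.$$

For each $u\in U_t$, add $(FF')_{uv}$ to $T_{uv}$ for all heavy neighbors $v$ of $u$, and then remove $I_t$ from $\Lambda_u$. This transfers terms from the sum in (8) to $T_{uv}$, so the invariant is preserved.

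**Queries.** After the $t$-th heavy addition, $|\Lambda_u\cap I_t|\le\Delta$ for every heavy $u$. This remains true later, because an index is never reinserted. By the binary expansion of $t$, the set $\{1,\dots,t\}$ is a union of at most $1+\log_2t$ intervals $I_{t'}$ with $t'\le t$. Hence $|\Lambda_u|=O(\Delta\log n)$ between operations.

To answer $\mathrm{Row}(u)$, consider each $v\in\mathcal N_u$. If $u$ or $v$ is light, compute $B_{uv}$ by scanning the neighborhood of a light endpoint. Otherwise use (8). Each entry costs $\tilde O(\Delta)$. All queries and light additions therefore cost $\tilde O(n+M\Delta)$.

**Cost of the products.** Put

$$k_t=\frac1\Delta\sum_{i\in I_t}d_{w_i}.$$

Every $w_i$ is heavy, so $1\le|I_t|\le k_t$. If $i\in\Lambda_u$, then $u\in\mathcal N_{w_i}$. There are thus at most $\Delta k_t$ pairs $(u,i)$ with $i\in\Lambda_u\cap I_t$, which gives $|U_t|\le k_t$. Scanning the neighborhoods of the nodes $w_i$, $i\in I_t$, finds these pairs and the set $U_t$ in time $\tilde O(\Delta k_t)$.

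The product $FF'$ has dimensions at most $k_t\times k_t\times N$. Cutting $F'$ into square blocks, we can build the matrices, multiply them and update $T$ in time

$$\tilde O\big(Nk_t^{\omega-1}+k_t^\omega\big).$$

The intervals $I_t$ of a given length are pairwise disjoint, so their values $k_t$ sum to at most $M/\Delta$. Since $\omega-1\ge1$, their products together cost

$$\tilde O\big(N(M/\Delta)^{\omega-1}+(M/\Delta)^\omega\big)=\tilde O\big((m/\Delta)^\omega\big),$$

and their scans cost $\tilde O(M)$. There are $O(\log n)$ lengths. The total time is therefore

$$\tilde O\big(n+m\Delta+(m/\Delta)^\omega\big).$$

Taking $\Delta=m^{(\omega-1)/(\omega+1)}$ gives $\tilde O(n+m^{2\omega/(\omega+1)})$.

**Near-linear memory.** The table $T$ and the sets $\Lambda_u$ occupy $\tilde O(m)$ words, so only the products need attention. Take $\Delta=m^{(\omega+1)/8}\le\sqrt m$ and put $K=\max\{N,M/\Delta,\sqrt m\}=\tilde O(m/\Delta)$.

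Compute $FF'$ in blocks of side $\lceil b\rceil$, where $b=\min\{k_t,\sqrt m\}$. Generate each input block when it is needed, and add each block product directly to $T$. This uses $O(m)$ extra memory and time

$$\tilde O\big((k_t/b)^2(K/b)\,b^\omega\big).$$

If $k_t\le\sqrt m$, the expression in parentheses is $Kk_t^{\omega-1}\le Kk_tm^{(\omega-2)/2}$. Otherwise it is $Kk_t^2m^{(\omega-3)/2}$. In both cases it is at most $K^2k_tm^{(\omega-3)/2}$. Summing over $t$ as before gives

$$\tilde O\big(K^3m^{(\omega-3)/2}\big)=\tilde O\big(m^{(\omega+9)/8}\big).$$

The term $m\Delta$ has the same exponent. ∎

### A.4 Proof of Lemma 5

For every $u$ we have $\sum_v\rho(u,v)=\sum_{w\in\mathcal N_u}d_w/\hat d_w\le d_u$. Hence $u$ lies on at most $qd_u$ virtual edges, and there are at most $qm$ in total.

Call $u$ *eligible* if $1\le d_u\le2qm/n$. Every virtual edge has an eligible endpoint, and we orient it away from one. Since $m\le\alpha n$, all out-degrees are at most $2q^2\alpha$. A graph with out-degrees at most $k$ splits into $k$ graphs with out-degrees at most one, and each of those splits into two forests. Thus $\mathcal G^+$ has arboricity $O(\alpha)$.

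To find the virtual edges, start $\lceil Cqd_u\ln n\rceil$ independent two-step random walks from each eligible $u$. If a walk ends at $v\notin\mathcal N_u\cup\{u\}$, record $\{u,v\}$ as a candidate. A walk ends at $v$ with probability at least $\rho(u,v)/d_u$. A fixed virtual edge is therefore missed with probability at most $n^{-C}$, and with high probability all virtual edges are candidates.

Adding the candidates to $\mathcal G$ gives a graph with $\tilde O(m)$ edges. By the same orientation argument, its arboricity is $\tilde O(\alpha)$. Apply Lemma 4 to this graph, with $Q=R$ the adjacency matrix of $\mathcal G$. Set $z_w=\hat n/\hat d_w$, where $\hat n$ is the least power of two that is at least $n$, and query every row. Working modulo a prime $p>2n^2$ gives the integer $\hat n\rho(u,v)$ exactly for each candidate. We keep the candidates with $\rho(u,v)\ge1/q$. ∎

### A.5 Proof of Theorem 3

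Construct both augmented graphs by Lemma 5, using the total number of nodes inside the logarithm that sets the number of walks. The value of $\tau$ for their union is within a constant factor of its original value. Choose a prime $p\ge n^{C'}$ with $O(\log n)$ bits, for a sufficiently large constant $C'$. We first implement one saturation.

**Signatures.** For each edge color $\gamma$, draw $P_\gamma,Q_\gamma,R_\gamma$ independently and uniformly from $\mathbb F_p$. Define matrices supported on the edges of the augmented graph by $P_{uv}=P_{e_{uv}}$, and likewise for $Q$ and $R$.

Each node class carries a *label*, which is an independent uniform pair in $\mathbb F_p^2$. Let $(y_v,z_v)$ be the label of the class of $v$. The *signature* of $v$ is the pair

$$a_v=\sum_uP_{vu}y_u,\qquad s_v=\sum_{u,w}P_{vu}y_uQ_{uw}z_wR_{wv}.\tag{9}$$

A step splits every class according to the current signatures. A part containing more than half of its parent class inherits the parent's label. Every other part receives a fresh label, and we say that its nodes *move*. The label changes are applied after all classes have been split. We stop when no node moves, which happens exactly when no class splits.

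A move at least halves the size of a node's class. Each node therefore moves at most $\log_2n$ times.

**Maintaining signatures.** Increasing $y_u$ by $\delta$ increases $a_v$ by $\delta P_{vu}$ and increases $s_v$ by

$$\delta P_{vu}\big(Q\,\mathrm{diag}(z)\,R\big)_{uv}.$$

Increasing $z_w$ by $\delta$ increases $s_v$ by

$$\delta R_{wv}\big(Q^\top\mathrm{diag}(y)\,P^\top\big)_{wv}.$$

In both cases only neighbors of the changed node are affected. We keep two instances of Lemma 4, one for each displayed matrix product. Changing one coordinate takes one Row operation in one instance and one Add operation in the other.

Starting from $y=z=0$, we install the initial labels and apply all later changes one coordinate at a time. Each node is the argument of $O(\log n)$ operations. All signatures are thus maintained explicitly in total time $\tilde O(\tau)$.

**Splitting classes.** In the first step we sort all nodes by class and signature. In a later step, call a node *touched* if one of its neighbors moved in the preceding step. Before those moves, the signature was constant on each current class. The untouched members of a class therefore still share a signature, and a class without touched members does not split.

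Store each class as a doubly linked list together with its size. For a class with touched members, unlink those members and sort them by signature. If untouched members remain, read the signature of one of them and return the touched members with that signature to the list. This gives all parts and their sizes without scanning the untouched members. We traverse a part only if it moves.

A step after the first thus takes time $\tilde O(1+\#\text{touched}+\#\text{moved})$. By the bound on moves, the total over all steps is $\tilde O(n+m)$. These time bounds hold for every outcome of the random choices in the saturation.

**Correctness.** Consider the same procedure with each random field element replaced by its own indeterminate. Name a label by the set of nodes for which it was created. At any time, distinct classes have distinct labels.

Distinct tuples in the two multisets of (4) then give distinct monomials in (9). The coefficients are the multiplicities of the tuples, which are at most $n^2<p$. Two nodes therefore have the same symbolic signature exactly when their two multisets agree. Hence the symbolic run produces exactly the partitions of (4), and it does not depend on the random values.

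The symbolic run has at most $n$ steps, each with at most $n^2$ pairs of signatures. The polynomials have degree at most five. By Fact 2, with probability at least $1-5n^3/p$, every unequal pair stays unequal after substitution. On this event the actual run equals the symbolic run, by induction on the steps.

**Edge steps.** Draw fresh values $Q_\gamma,R_\gamma$, and set $Q_{uw}=Q_{e_{uw}}$, $R_{wv}=R_{e_{vw}}$ and $z_w=1$. Lemma 4 computes

$$B_{uv}=\sum_{w\in\mathcal N_u^+\cap\mathcal N_v^+}Q_{e_{uw}}R_{e_{vw}}$$

for all ordered edges in time $\tilde O(\tau)$. As a polynomial of degree two, this sum encodes the multiset in (5). Sorting the tuples $(e_{uv},c_u,c_v,B_{uv})$ therefore performs the edge step, with error probability at most $2n^4/p$.

**Conclusion.** Each iteration before convergence splits a node class or an edge class, so we may assume $L\le n^2$. The iterations take $\tilde O(L\tau)$ time and fail with probability at most $7n^6/p$. This proves part 1.

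For part 2, run one saturation on the original graph with a single edge color. Then (4) and (1) induce the same partition in every round. Each move is recorded with its round number, which gives $O(n\log n)$ recolorings.

Outside Lemma 4, the algorithms use $\tilde O(n+m)$ memory. The last assertion of the theorem follows from the corresponding assertion of that lemma. ∎

### A.6 Proof of Theorem 6

Define two graphs on $V\times\{0,1\}$ with constant features. For each $\{u,v\}\in E$ and $i\in\{0,1\}$, join $(u,i)$ to $(v,i)$ in $\mathcal H_0$, and to $(v,1-i)$ in $\mathcal H_1$. Each graph has $2m$ edges. A forest of $\mathcal G$ lifts to a forest in both, so their arboricities are at most $\alpha$.

Add $4qm+1$ isolated nodes to each graph. The degree threshold in Definition 1 is now below one, so there are no virtual edges.

If $\mathcal G$ has a triangle, so does $\mathcal H_0$, whereas $\mathcal H_1$ is bipartite. One application of (1) or (4) distinguishes them.

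If $\mathcal G$ has no triangle, neither does $\mathcal H_0$ or $\mathcal H_1$. The last multisets in (1), (4) and (5) are then empty. In both graphs, projection to $\mathcal G$ maps the neighborhood of $(v,i)$ bijectively onto $\mathcal N_v$. By induction, the color of a lifted node or ordered edge depends only on its projection, in the same way in both graphs. Every node and ordered edge of $\mathcal G$ has two lifts in each graph, and the added isolated nodes all share a color. The histograms therefore agree. ∎

### A.7 Proof of Theorem 7

Only countably many colors can occur at each step, over all finite graphs. Suppose that the parameters of the earlier layers are fixed so that the representations are injective functions of the colors. This holds at initialization.

Each possible argument of Hash in (4) or (5) then defines, through (6) or (7), a real analytic function of the next layer's parameters. We claim that distinct arguments define distinct functions. The function is linear in the parameters $\lambda_i$, so it determines the coefficient of each of them. The functions $\theta\mapsto\exp\langle\theta,\xi\rangle$ are linearly independent for distinct vectors $\xi$, so each exponential sum determines its multiset of tuples. This proves the claim.

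Two distinct real analytic functions on Euclidean space agree only on a null set. There are countably many pairs of arguments, so almost every choice of parameters makes the new representations injective functions of the new colors. The same argument shows that the readout is injective on pairs of histograms for almost all of its parameters. Induction and Fubini's theorem give the statement for all parameters jointly.

For the cost, the exponential in the last term of (6) is a product of five factors, each depending on one node or one edge. That term therefore has the form of $s_v$ in (9). Similarly, the sum in (7) has the form of $B_{uv}$. Each is computed by Lemma 4 over $\mathbb R$, with one Add and one Row operation per node, followed by $O(n+m)$ further operations. ∎
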